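\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\CPO}{\mathbf{CPO}}
\newcommand{\BiLat}{\mathbf{BiLat}}
\newcommand{\LUcons}{\mathbf{LUcons}}
\newcommand{\LUmax}{\mathbf{LUmax}}
\newcommand{\Stab}{\mathbf{Stab}}
\newcommand{\leqp}{\leq_p}
\newcommand{\op}[1]{#1^{\mathit{op}}}
\newcommand{\down}{\mathord{\downarrow}}
\newcommand{\pr}{\mathfrak{p}}
\DeclareMathOperator{\lfp}{lfp}
\DeclareMathOperator{\wf}{wf}

\title{The Largest Cartesian Closed Category of Bounded Pair Spaces for Approximation Fixpoint Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
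Approximation Fixpoint Theory (AFT) has been lifted to higher-order definitions by showing that two categories of approximation spaces, both built from complete lattices, are Cartesian closed. We find the exact reach of this method for \emph{pair spaces}, which consist of all compatible pairs of a lower and an upper bound. Every precision-monotone operator on a pair space has a well-founded fixpoint if and only if the bounds compatible with any given bound form a chain-complete poset. This property passes to function spaces if and only if, in addition, every set of lower bounds has a least compatible upper bound. Among the chain-complete pair spaces with the first property whose posets of bounds have top and bottom elements, those with the second form, up to isomorphism, the largest Cartesian closed full subcategory. It strictly contains both known categories.
\end{abstract}

\noindent\textbf{Keywords:} Approximation fixpoint theory, Cartesian closed categories, Well-founded semantics.

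\section{Introduction}

Approximation Fixpoint Theory (AFT) \citep{DMT00,DMT04} gives one order-theoretic account of the semantics of logic programs, default theories, and many other non-monotonic formalisms. It replaces an operator that is not monotone by an \emph{approximator}, which acts on pairs $(x,y)$ of a lower and an upper bound and is monotone in their precision. The least fixpoint of the approximator is its Kripke-Kleene fixpoint. A pair is \emph{stable} if each of its bounds is the least fixpoint obtained while the other is held fixed. The least precise stable pair is the \emph{well-founded} fixpoint. For logic programs, these notions yield the semantics of the same names.

In a higher-order program, a partially known predicate may be passed to another partially known predicate. \citet{CRS18} therefore approximate a function by a monotone map between approximation spaces. \citet{PKDB24} turned this into a general method: one chooses the base spaces in a Cartesian closed category on whose objects AFT works, and the category supplies the spaces of all other types. Their two theorems provide two such categories. One is $\BiLat$, the square bilattices. The other is $\LUcons$, whose objects consist of the consistent pairs from two complete lattices linked by two interlattice properties.

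These categories do not cover all spaces of interest. Motivated by autoepistemic logic and weighted argumentation, \citet{VBD25} developed AFT under weaker sufficient conditions, which admit approximations finer than intervals. \citet{P25} raises the general problem of which classes of approximation spaces are Cartesian closed. In domain theory, \citet{S83} and \citet{J89} settled problems of this form by identifying maximal Cartesian closed categories. For monotone operators, \citet{D55} and \citet{M76} showed that the usual completeness hypotheses of fixpoint theorems are necessary. We are not aware of earlier results of either kind for stable and well-founded fixpoints.

We prove results of both kinds. Our starting point is a \emph{pair space}: the set of all compatible pairs from two posets of bounds, with no completeness assumption at all. Like \citet{CRS18} and \citet{VBD25}, we call every precision-monotone operator an approximator. Our contributions are the following.
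\begin{enumerate}
\item We characterize the pair spaces on which every approximator has a well-founded fixpoint. On any other pair space, some approximator has no stable fixpoint (Theorem~\ref{thm:first}).
\item We characterize the pair spaces for which this remains true of all function spaces, and show that the single function space $A^A$ decides the matter (Theorem~\ref{thm:higher}). The spaces of compatible pairs of \citet{VBD25} satisfy the condition.
\item We consider the cpos that are isomorphic to a \emph{bounded} pair space on which all approximators have stable fixpoints. Here, bounded means that both posets of bounds have a top and a bottom, as they do in $\BiLat$ and $\LUcons$. These cpos do not form a Cartesian closed category, but they have a largest Cartesian closed full subcategory, which strictly contains $\BiLat$ and $\LUcons$ (Theorem~\ref{thm:largest}). This is our main result.
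\item We show that exact stable fixpoints of exact approximators represent minimal fixpoints at every type (Theorem~\ref{thm:exact}). Here we assume that the base spaces are cpos satisfying the condition of Item 2, that the base semantics embed in the bounds, and that either the exact base elements are maximal or the base spaces are complete lattices.
\end{enumerate}

For the intervals of a poset $C$ with top and bottom, the first two results take a simple form. Well-founded fixpoints always exist at first order exactly when $C$ is chain-complete, and at all orders exactly when $C$ is a complete lattice.

Section~\ref{sec:prelim} collects the background. Section~\ref{sec:pairs} treats a single pair space, Section~\ref{sec:largest} treats function spaces and the largest category, and Section~\ref{sec:system} treats exact elements. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

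In this section, we fix notation and recall what we need from AFT and from category theory. We assume the axiom of choice.

\subsection{Approximation Fixpoint Theory}

For a poset $P$, we write $\op{P}$ for its dual and $\down a$ for $\{b\in P\mid b\leq a\}$. We abbreviate least upper bound ($\bigsqcup$) to \emph{lub} and greatest lower bound ($\bigsqcap$) to \emph{glb}, and write $a\wedge b$ for a binary glb. A poset is \emph{bounded} if it has a least and a greatest element. It is a \emph{cpo} if every chain, including the empty one, has a lub.

A poset $P$ is a \emph{retract} of $Q$ if there are monotone maps $i\colon P\to Q$ and $r\colon Q\to P$ with $r\circ i=\mathit{id}$. A retract of a cpo is a cpo, since $r(\bigsqcup i(C))$ is the lub of a chain $C$.

\begin{proposition}[\citealp{M76}]\label{prop:mark}
A poset is a cpo if and only if every monotone operator on it has a least fixpoint.
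\end{proposition}

On a cpo, the least fixpoint $\lfp(h)$ of a monotone operator $h$ lies below every \emph{prefixpoint}, that is, every $a$ with $h(a)\leq a$. Indeed, $h$ restricts to the cpo $\down a$.

Pairs are always ordered by \emph{precision}: $(x,y)\leqp(x',y')$ if $x\leq x'$ and $y'\leq y$. The objects of $\BiLat$ are the posets $\langle L\times L,\leqp\rangle$ for complete lattices $L$. The objects of $\LUcons$ are the posets $\{(x,y)\in L\times U\mid x\leq y\}$, where $L\cup U$ is a bounded poset whose top and bottom lie in $L\cap U$, both $L$ and $U$ are complete lattices in the induced order, and:
\begin{description}
\item[ILP:] for each $y\in U$, the set $\{x\in L\mid x\leq y\}$ is closed under lubs in $L$;
\item[IGP:] for each $x\in L$, the set $\{y\in U\mid x\leq y\}$ is closed under glbs in $U$.
\end{description}

\subsection{Category Theory}

We write $\CPO$ for the category of cpos and all monotone maps. A \emph{full subcategory} consists of some cpos and all monotone maps between them. A category is \emph{Cartesian closed} if it has a terminal object, binary products, and exponentials.

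For posets $P$ and $Q$, let $Q^P$ be the poset of monotone maps $P\to Q$, ordered pointwise. We write $\bar c$ for a constant map with value $c$. If $Q$ is a cpo, so is $Q^P$, and lubs of chains are computed pointwise. With these function spaces and the usual products, $\CPO$ is Cartesian closed. \citet[Theorems 1 and 2]{PKDB24} show that its full subcategories $\BiLat$ and $\LUcons$ are Cartesian closed as well.

A full subcategory cannot be Cartesian closed with any other exponentials. This observation is due to \citet{S83} for continuous maps. We include the argument for monotone maps.

\begin{lemma}\label{lem:smyth}
If $\mathbf C$ is a Cartesian closed full subcategory of $\CPO$ and $P,Q$ are objects of $\mathbf C$, then $Q^P$ is isomorphic to an object of $\mathbf C$.
\end{lemma}
\begin{proof}
The terminal object $T$ is a singleton, since it is non-empty and all its constant self-maps are morphisms. If all objects are singletons, the claim is clear. Otherwise, fix an object $Z$ with least element $0$ and an element $z>0$.

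Let $m\colon R\to R'$ be a monotone map between posets. Suppose that composition with $m$ is a bijection $R^W\to (R')^W$ for $W=T$ and for $W=Z$. The first case shows that $m$ is bijective. If $m(a)\leq m(b)$, the map on $Z$ that sends $0$ to $m(a)$ and everything else to $m(b)$ is monotone. It thus equals $m\circ h$ for a monotone $h$, and $a=h(0)\leq h(z)=b$. So $m$ is an isomorphism.

By the universal property of products, this applies to the canonical map from the product of two objects in $\mathbf C$ to their product as posets. Hence the products of $\mathbf C$ are the usual ones. By the universal property of the exponential $H$ of $P$ and $Q$, it then applies to the map $H\to Q^P$ obtained by currying the evaluation.
\end{proof}

\section{Pair Spaces}\label{sec:pairs}

In this section, we remove all completeness conditions from the definition of an approximation space, and determine which of them AFT forces back. We keep only two requirements: weakening a bound preserves compatibility, and the trivial bounds are compatible with everything.

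\begin{definition}\label{def:pair}
Let $L$ be a poset with a least element $\bot$, let $U$ be a poset with a greatest element $\top$, and let ${\lhd}\subseteq L\times U$ be a relation such that
\begin{enumerate}
\item $x'\leq x\lhd y\leq y'$ implies $x'\lhd y'$, and
\item $\bot\lhd y$ and $x\lhd\top$ for all $x\in L$ and $y\in U$.
\end{enumerate}
The associated \emph{pair space} is $A=\{(x,y)\mid x\lhd y\}$, ordered by $\leqp$ and taken together with the data $(L,U,\lhd)$. Its least element is $0=(\bot,\top)$. We call the pair space \emph{bounded} if $L$ and $U$ are bounded posets.
\end{definition}

For $x\in L$, $y\in U$, and $K\subseteq L$, we define the \emph{sections}
\[
L_y=\{z\in L\mid z\lhd y\},\qquad U_x=\{z\in U\mid x\lhd z\},\qquad U_K=\bigcap_{x\in K}U_x,
\]
with $U_\emptyset=U$. Each $L_y$ is a down-set of $L$, and each $U_K$ is an up-set of $U$.

\begin{example}\label{ex:spaces}
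The following are pair spaces.
\begin{enumerate}
\item An object of $\BiLat$, with $U=L$ and ${\lhd}=L\times L$.
\item An object of $\LUcons$, with $\leq$ as $\lhd$.
\item The \emph{interval space} $C^c$ of a bounded poset $C$, with $L=U=C$ and $\leq$ as $\lhd$.
\item The compatible pairs of an approximation framework of \citet[Definition 9]{VBD25}. Their axioms imply that $L$ is a cpo, that $U$ is a complete lattice, that ILP holds for chains, and that IGP holds. They include two further weak forms of ILP, which we shall not need.
\item The \emph{down-set space} of a cpo $C$. Here $L=C$, the elements of $U$ are the non-empty down-sets of $C$ closed under lubs of chains, ordered by inclusion, and $\lhd$ is membership. A pair $(x,D)$ describes the set $\{z\in D\mid x\leq z\}$. This is a pair version of the \emph{flowers} of \citet{VBD25}.
\end{enumerate}
\end{example}

\begin{definition}\label{def:stable}
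An \emph{approximator} on a pair space $A$ is a monotone map $f=(f_1,f_2)\colon A\to A$. A pair $(x,y)\in A$ is a \emph{stable fixpoint} of $f$ if $x$ is the least $z\in L_y$ with $f_1(z,y)=z$, and $y$ is the least $z\in U_x$ with $f_2(x,z)=z$. The $\leqp$-least stable fixpoint, if there is one, is the \emph{well-founded fixpoint} $\wf(f)$.
\end{definition}

On $\BiLat$ and $\LUcons$, these are the usual notions. The maps $f_1(\cdot,y)\colon L_y\to L$ and $f_2(x,\cdot)\colon U_x\to U$ are monotone, but they need not map their domains into themselves.

\begin{definition}
A pair space is \emph{adequate} if $L_y$ and $U_x$ are cpos for all $y\in U$ and $x\in L$.
\end{definition}

\begin{theorem}\label{thm:first}
For a pair space $A$, the following are equivalent:
\begin{enumerate}
\item $A$ is adequate;
\item every approximator on $A$ has a well-founded fixpoint;
\item every approximator on $A$ has a stable fixpoint.
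\end{enumerate}
If they hold, the map $\wf\colon A^A\to A$ is monotone.
\end{theorem}

The proof takes three propositions. The first gives necessity.

\begin{proposition}\label{prop:necessary}
If every approximator on a pair space $A$ has a stable fixpoint, then $A$ is adequate.
\end{proposition}
\begin{proof}
Let $h$ be a monotone operator on $U_x$ and $k$ a monotone operator on $L_y$. Define
\[
f(a,b)=\begin{cases}(x,h(b))&\text{if }x\leq a,\\(x,\top)&\text{otherwise,}\end{cases}
\qquad
g(a,b)=\begin{cases}(k(a),y)&\text{if }b\leq y,\\(\bot,y)&\text{otherwise.}\end{cases}
\]
These are maps $A\to A$, since $x\leq a$ implies $b\in U_x$, and $b\leq y$ implies $a\in L_y$. In each definition, the first case is monotone and applies on an up-set of $A$, and its values lie above the value of the second case. So $f$ and $g$ are approximators.

A stable fixpoint of $f$ has first component $x$, so its second component is a least fixpoint of $f_2(x,\cdot)=h$. Likewise, a stable fixpoint of $g$ yields a least fixpoint of $k$. By Proposition~\ref{prop:mark}, $U_x$ and $L_y$ are cpos.
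\end{proof}

For the rest of the section, let $A$ be adequate. Then $L=L_\top$ and $U=U_\bot$ are cpos. Each $L_y$ is closed under lubs of chains taken in $L$, because it is a down-set in which every chain has an upper bound. We write $\hat x$ for the least element of $U_x$. Thus $(x,\hat x)$ is the most precise pair with lower bound $x$. These pairs will take the place of the lattice operations used in the classical proofs.

\begin{lemma}\label{lem:internal}
Let $f$ be an approximator and let $(x,y)\in A$ satisfy $x\leq f_1(x,y)$. Then $f_2(x,\cdot)$ maps $U_x$ into itself.
\end{lemma}
\begin{proof}
For $z\in U_x$, we have $x\leq f_1(x,y)\leq f_1(x,\hat x)\lhd f_2(x,\hat x)\leq f_2(x,z)$.
\end{proof}

Given an approximator $f$, we define pairs $a_\alpha=(x_\alpha,y_\alpha)$ for all ordinals $\alpha$ by
\begin{equation}\label{eq:iter}
x_\alpha=\bigsqcup_{\beta<\alpha}f_1(a_\beta),\qquad y_\alpha=\lfp\big(f_2(x_\alpha,\cdot)\big),
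\end{equation}
where the least fixpoint is taken in $U_{x_\alpha}$. This is an algebraic form of the iteration of \citet{VRS91}; see also the well-founded inductions of \citet{DV07}. We add a superscript $f$ when several approximators are involved.

\begin{proposition}\label{prop:iter}
The sequence \eqref{eq:iter} is well-defined and $\leqp$-increasing. It is eventually constant, and its final value is a stable fixpoint of $f$.
\end{proposition}
\begin{proof}
Suppose that the $a_\beta$ with $\beta<\alpha$ are defined and increasing. Then the $f_1(a_\beta)$ form a chain, so $x_\alpha$ exists, and $x_\beta\leq x_\alpha$ for $\beta<\alpha$. For $\beta,\gamma<\alpha$ and $\delta=\max(\beta,\gamma)$,
\[
f_1(a_\gamma)\leq f_1(a_\delta)\lhd f_2(a_\delta)=y_\delta\leq y_\beta .
\]
Thus the whole chain lies in $L_{y_\beta}$, and $x_\alpha\lhd y_\beta$. It follows that $a_\beta\leqp(x_\alpha,\hat x_\alpha)$ for all $\beta<\alpha$. Applying $f_1$ and taking the lub gives $x_\alpha\leq f_1(x_\alpha,\hat x_\alpha)$. By Lemma~\ref{lem:internal}, $y_\alpha$ exists. Moreover, $f_2(x_\alpha,y_\beta)\leq f_2(a_\beta)=y_\beta$, so $y_\beta$ is a prefixpoint of $f_2(x_\alpha,\cdot)$ and $y_\alpha\leq y_\beta$. Hence $a_\beta\leqp a_\alpha$.

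As $A$ is a set, the sequence has a final value $(x,y)$. Since $x_{\alpha+1}=f_1(a_\alpha)$, we have $x=f_1(x,y)$, and $y=\lfp(f_2(x,\cdot))$ by construction. Let $z\in L_y$ satisfy $f_1(z,y)=z$. If $x_\beta\leq z$ for all $\beta<\alpha$, then $a_\beta\leqp(z,y)$ and $f_1(a_\beta)\leq z$ for these $\beta$, so $x_\alpha\leq z$. By induction, $x\leq z$.
\end{proof}

It remains to compare the sequence with an arbitrary stable fixpoint $(v,w)$. The main step is to show, without ILP, that $v$ is compatible with each $y_\alpha$.

\begin{proposition}\label{prop:least}
Let $f$ and $g$ be approximators with $f\leq g$ in $A^A$, and let $(v,w)$ be a stable fixpoint of $g$. Then $a^f_\alpha\leqp(v,w)$ for all $\alpha$.
\end{proposition}
\begin{proof}
We omit the superscript, and assume $a_\beta\leqp(v,w)$ for all $\beta<\alpha$. Then $f_1(a_\beta)\leq g_1(v,w)=v$, so $x_\alpha\leq v\lhd w$. Also $a_\beta\leqp(x_\alpha,w)$ for $\beta<\alpha$, so $x_\alpha\leq g_1(x_\alpha,w)$. The set
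\[
Y=\{z\in L\mid x_\alpha\leq z\leq v\text{ and }z\lhd y_\alpha\}\subseteq L_w
\]
is a cpo with least element $x_\alpha$. We claim that $g_1(\cdot,w)$ maps $Y$ into itself. Let $z\in Y$. First,
\[
x_\alpha\leq g_1(x_\alpha,w)\leq g_1(z,w)\leq g_1(v,w)=v .
\]
Second, $\hat z\leq w$ and $\hat z\leq y_\alpha$, so $(z,\hat z)$ lies above both $(z,w)$ and $a_\alpha$. Therefore
\[
g_1(z,w)\leq g_1(z,\hat z)\lhd g_2(z,\hat z)\leq g_2(a_\alpha)\leq f_2(a_\alpha)=y_\alpha ,
\]
which proves the claim.

So $g_1(\cdot,w)$ has a fixpoint in $Y$. This fixpoint is below $v$, and by stability it equals $v$. Hence $v\lhd y_\alpha$. Now $a_\alpha\leqp(v,y_\alpha)$ gives $g_2(v,y_\alpha)\leq f_2(a_\alpha)=y_\alpha$. By Lemma~\ref{lem:internal}, $g_2(v,\cdot)$ is an operator on the cpo $U_v$. Its least fixpoint $w$ is therefore below its prefixpoint $y_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
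Item 2 implies Item 3, which implies Item 1 by Proposition~\ref{prop:necessary}. Assume Item 1. The final value of \eqref{eq:iter} is stable by Proposition~\ref{prop:iter}, and it is the least stable fixpoint by Proposition~\ref{prop:least} with $g=f$. The same proposition with $(v,w)=\wf(g)$ shows that $f\leq g$ implies $\wf(f)\leqp\wf(g)$.
\end{proof}

\section{The Largest Approximation Category}\label{sec:largest}

In this section, we pass to higher orders. In Subsection~\ref{sec:function}, function spaces carry the bounds that they inherit from their codomain. In Subsection~\ref{sec:category}, we show that in the bounded case no other choice of bounds can do better.

\subsection{Function Spaces}\label{sec:function}

Let $A$ be a pair space and $X$ a poset. A monotone map $X\to A$ is the same as a monotone $l\colon X\to L$ and an antimonotone $u\colon X\to U$ with $l(\xi)\lhd u(\xi)$ for all $\xi\in X$. Thus $A^X$ is the pair space of $(L^X,U^{\op X},\lhd)$, with $\lhd$ taken pointwise. This is the decomposition used by \citet{CRS18} and \citet{PKDB24}. Similarly, a product of pair spaces is the pair space of $(\prod_iL_i,\prod_iU_i,\lhd)$. Both constructions preserve boundedness.

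An upper bound $u$ must cover, at an imprecise argument, the lower bounds at all more precise arguments at once. This suggests the following condition.

\begin{definition}
A pair space is \emph{strongly adequate} if it is adequate and $U_K$ has a least element for every $K\subseteq L$.
\end{definition}

\begin{theorem}\label{thm:higher}
For a pair space $A$, the following are equivalent:
\begin{enumerate}
\item $A$ is strongly adequate;
\item $A^X$ is strongly adequate for every poset $X$;
\item every approximator on $A^A$ has a stable fixpoint.
\end{enumerate}
Moreover, any product of strongly adequate pair spaces is strongly adequate.
\end{theorem}
\begin{proof}
\emph{1 implies 2.} The posets $L^X$ and $U^{\op X}$ are cpos with pointwise lubs of chains. Each section $(L^X)_u$ is closed under these lubs, since each $L_{u(\xi)}$ is. An up-set of a cpo is a cpo as soon as it has a least element. It thus suffices to find, for $K\subseteq L^X$, a least $u$ that is compatible with all $l\in K$. Put
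\[
K_\xi=\{l(\eta)\mid l\in K,\ \eta\geq\xi\},\qquad u(\xi)=\min U_{K_\xi}.
\]
If $\xi\leq\xi'$, then $K_{\xi'}\subseteq K_\xi$, so $u$ is antimonotone. Clearly $l\lhd u$ for all $l\in K$. If $u'\in U^{\op X}$ has the same property, then $l(\eta)\lhd u'(\eta)\leq u'(\xi)$ for all $l\in K$ and $\eta\geq\xi$. So $u'(\xi)\in U_{K_\xi}$, and $u\leq u'$.

\emph{2 implies 3.} This follows from Theorem~\ref{thm:first}.

\emph{3 implies 1.} By Theorem~\ref{thm:first}, $A^A$ is adequate. Forming constant maps and evaluating at $0$ exhibits $L_y$ and $U_x$ as retracts of the sections of $A^A$ at $\bar y$ and $\bar x$. Hence $A$ is adequate. Given $K\subseteq L$, define $l\colon A\to L$ by
\[
l(x,y)=\begin{cases}x&\text{if $y\leq y'$ for all $y'\in U_K$,}\\ \bot&\text{otherwise.}\end{cases}
\]
The first case applies on an up-set of $A$, so $l$ is monotone. As $A^A$ is adequate, there is a least $u\in U^{\op A}$ with $l\lhd u$.

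If $x\in K$, then $\hat x$ is below every element of $U_K$, so $x=l(x,\hat x)\lhd u(x,\hat x)\leq u(0)$. Thus $u(0)\in U_K$. If $y'\in U_K$, then $l\lhd\overline{y'}$ by the definition of $l$, so $u(0)\leq y'$. Hence $u(0)=\min U_K$.

\emph{Products.} The sections of a product are products of sections of the factors. In particular, the section at $K$ is $\prod_i(U_i)_{K_i}$, where $K_i$ is the $i$-th projection of $K$.
\end{proof}

So the strongly adequate spaces form the largest class of pair spaces that is closed under function spaces and on whose members all approximators have stable fixpoints. No boundedness is needed for this.

\begin{corollary}\label{cor:intervals}
Let $C$ be a bounded poset and $A=C^c$. Every approximator on $A$ has a well-founded fixpoint if and only if $C$ is a cpo. Every approximator on $A^A$ has one if and only if $C$ is a complete lattice.
\end{corollary}
\begin{proof}
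The sections $L_y$ and $U_x$ are the principal down-sets and up-sets of $C$, which are all cpos exactly when $C$ is. The section $U_K$ is the set of upper bounds of $K$. Apply Theorems~\ref{thm:first} and~\ref{thm:higher}.
\end{proof}

\begin{proposition}\label{prop:known}
The pair spaces in Items 1, 2, 4, and 5 of Example~\ref{ex:spaces} are strongly adequate cpos.
\end{proposition}
\begin{proof}
In each case, $L$ is a cpo, $U$ is a complete lattice, every $L_y$ is closed under lubs of chains, and every $U_x$ is closed under all glbs. (In Item 5, glbs are intersections.) So each $U_K$ is closed under glbs and is a complete lattice, which gives strong adequacy. If the pairs $(x_i,y_i)$ form a chain, then $x_i\lhd y_j$ for all $i,j$. Hence $\bigsqcup_ix_i\lhd\bigsqcap_jy_j$, and this pair is the lub of the chain.
\end{proof}

We also check that the well-founded fixpoints of a function space are the intended ones. A definition with a parameter can be solved for each value of the parameter, or once in the function space. The two results agree; this is the abstraction identity of \citet{BE96} for $\wf$.

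\begin{proposition}
Let $A$ be strongly adequate, $X$ a poset, and $F\colon X\times A\to A$ monotone. Define an approximator $F^\sharp$ on $A^X$ by $F^\sharp(\varphi)(\xi)=F(\xi,\varphi(\xi))$. Then $\wf(F^\sharp)(\xi)=\wf(F(\xi,\cdot))$ for all $\xi\in X$.
\end{proposition}
\begin{proof}
We first show by induction that $f\leq g$ implies $a^f_\alpha\leqp a^g_\alpha$. The induction hypothesis gives $x^f_\alpha\leq x^g_\alpha$. With $(v,w)=\wf(g)$, Proposition~\ref{prop:least} gives $x^g_\alpha\leq v\lhd w\leq y^f_\alpha$. So $(x^g_\alpha,y^f_\alpha)\in A$, and $g_2(x^g_\alpha,y^f_\alpha)\leq f_2(a^f_\alpha)=y^f_\alpha$. Hence $y^g_\alpha\leq y^f_\alpha$.

Consequently, the maps $\xi\mapsto a_\alpha^{F(\xi,\cdot)}$ belong to $A^X$. They satisfy the recursion \eqref{eq:iter} for $F^\sharp$. Indeed, lubs of chains in $L^X$ are pointwise, and a pair $(l,u)\in A^X$ satisfies $F^\sharp_2(l,u)=u$ exactly when $F_2(\xi,(l(\xi),u(\xi)))=u(\xi)$ for all $\xi$. Taking $\alpha$ large enough proves the claim.
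\end{proof}

\subsection{The Category $\LUmax$}\label{sec:category}

The objects of an approximation category in the sense of \citet{PKDB24} are bare cpos. To prove Cartesian closedness, it is enough that each function space be isomorphic to \emph{some} space of the class. A maximality theorem must therefore take every possible choice of bounds into account.

\begin{definition}
We define two full subcategories of $\CPO$. The objects of $\Stab$ are the cpos that are order-isomorphic to a bounded pair space on which every approximator has a stable fixpoint. The objects of $\LUmax$ are the cpos that are order-isomorphic to a bounded, strongly adequate pair space.
\end{definition}

Boundedness excludes a degenerate choice of bounds. Without it, any cpo $P$ could be presented with $L=P$ and $U=\{\top\}$, and both categories would be all of $\CPO$.

\begin{theorem}\label{thm:largest}
The category $\LUmax$ is the largest Cartesian closed full subcategory of $\Stab$. More precisely:
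\begin{enumerate}
\item $\LUmax$ is Cartesian closed, has all products, contains $\BiLat$ and $\LUcons$, and is contained in $\Stab$;
\item every Cartesian closed full subcategory of $\Stab$ is contained in $\LUmax$;
\item some finite object of $\LUmax$ is not a retract of any object of $\BiLat$ or $\LUcons$;
\item some finite object of $\Stab$ is not in $\LUmax$, so $\Stab$ is not Cartesian closed.
\end{enumerate}
\end{theorem}

To prepare the proof, we express a choice of bounds in terms of the precision order alone.

\begin{definition}
Let $P$ be a poset with least element $0$. A \emph{splitting} of $P$ is a pair $(p,q)$ of elements such that $a\wedge p$ and $a\wedge q$ exist for all $a\in P$, and $a\mapsto(a\wedge p,a\wedge q)$ is an order embedding of $P$ onto a down-set of $\down p\times\down q$.
\end{definition}

The image of this embedding contains $(p,p\wedge q)$ and $(p\wedge q,q)$, and hence also $(p,0)$ and $(0,q)$. The preimage $a$ of $(p,0)$ satisfies $p\leq a$ and $a\wedge q=0$, so $p\wedge q=0$. Taking $L=\down p$, $U=\op{(\down q)}$, and the image as $\lhd$, we obtain a bounded pair space $P_{p,q}$ that is order-isomorphic to $P$.

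Conversely, a bounded pair space $A$ has the splitting $p=(\max L,\top)$, $q=(\bot,\min U)$. Indeed, $(x,y)\wedge p=(x,\top)$ and $(x,y)\wedge q=(\bot,y)$, and $A_{p,q}$ is $A$ up to a renaming of the bounds. Thus, by Theorem~\ref{thm:first}, a cpo $P$ is in $\Stab$ exactly when some $P_{p,q}$ is adequate. It is in $\LUmax$ exactly when some $P_{p,q}$ is strongly adequate.

The next proposition says that a function space has no splittings other than those inherited from its codomain.

\begin{proposition}\label{prop:rigid}
Let $P$ and $X$ be posets with least elements, and let $(\pi,\kappa)$ be a splitting of $P^X$. Then $\pi=\bar p$ and $\kappa=\bar q$ for a splitting $(p,q)$ of $P$, and the pair spaces $(P^X)_{\pi,\kappa}$ and $(P_{p,q})^X$ coincide.
\end{proposition}
\begin{proof}
We write $0$ for both least elements. First, any binary glb that exists in $P^X$ is pointwise. To see this, let $c$ be below $\varphi(\xi)$ and $\psi(\xi)$. The map with value $c$ on $\{\eta\mid\eta\geq\xi\}$ and $0$ elsewhere is monotone and below $\varphi$ and $\psi$, so $c\leq(\varphi\wedge\psi)(\xi)$. In particular, $\pi(\xi)\wedge\kappa(\xi)=0$ for all $\xi$.

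Fix $\xi\in X$ and put $c=\pi(\xi)$. Let $k\in P^X$ have value $\pi(0)$ at $0$ and value $c$ elsewhere. Then $\bar c\wedge\pi\leq k$. Also $\bar c\wedge\kappa\leq k$, because $(\bar c\wedge\kappa)(0)$ is below both $\pi(\xi)$ and $\kappa(\xi)$, and hence is $0$. Therefore $\bar c\wedge\pi\leq k\wedge\pi$ and $\bar c\wedge\kappa\leq k\wedge\kappa$. Since the splitting gives an order embedding, $\bar c\leq k$. Evaluating at $0$ yields $\pi(\xi)\leq\pi(0)$. So $\pi$ is a constant map $\bar p$, and by symmetry $\kappa$ is a constant map $\bar q$.

As glbs are pointwise, $a\wedge p$ and $a\wedge q$ exist for all $a\in P$. The map $j(a)=(a\wedge p,a\wedge q)$ is an order embedding, being the restriction to constant maps of the embedding of $P^X$. If $(x,y)\leq j(a)$, there is a $\varphi\in P^X$ with $\varphi\wedge\bar p=\bar x$ and $\varphi\wedge\bar q=\bar y$, and then $j(\varphi(0))=(x,y)$. Thus $(p,q)$ is a splitting of $P$.

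Finally, $\down\bar p=(\down p)^X$ and $\down\bar q=(\down q)^X$, so the two pair spaces have the same posets of bounds. A pair $(l,u)$ of such maps has the form $(\varphi\wedge\bar p,\varphi\wedge\bar q)$ exactly when $(l(\xi),u(\xi))\in j(P)$ for all $\xi$. For the non-trivial direction, take the monotone map $\varphi(\xi)=j^{-1}(l(\xi),u(\xi))$. So the compatibility relations agree as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:largest}]
\emph{Item 1.} Products, including the empty one, and function spaces preserve cpos and boundedness. By Theorem~\ref{thm:higher}, they preserve strong adequacy. So $\LUmax$ is closed under these constructions in $\CPO$. The inclusions follow from Proposition~\ref{prop:known} and Theorem~\ref{thm:first}.

\emph{Item 2.} Let $P$ be an object of a Cartesian closed full subcategory of $\Stab$. By Lemma~\ref{lem:smyth}, $P^P$ is in $\Stab$, so it has a splitting whose pair space is adequate. By Proposition~\ref{prop:rigid}, this pair space is $A^P$, where $A=P_{p,q}$ for a splitting $(p,q)$ of $P$. Since $P$ and $A$ are order-isomorphic, $A^A$ is adequate. By Theorems~\ref{thm:first} and~\ref{thm:higher}, $A$ is strongly adequate. So $P$ is in $\LUmax$.

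\emph{Item 3.} Consider the property that three elements have a common upper bound whenever each two of them do. It passes to retracts. It holds in $\BiLat$, whose objects have a top. It also holds in $\LUcons$: if each two of the pairs $(x_i,y_i)$ have an upper bound, then $x_i\leq y_j$ for all $i,j$, and ILP and IGP give $\bigsqcup_ix_i\leq\bigsqcap_jy_j$.

Now take the down-set space of the Boolean lattice $B=\{\bot,a,b,\top\}$. It is bounded, so it lies in $\LUmax$ by Proposition~\ref{prop:known}. Put $D=\{\bot,a,b\}$. Each two of $(a,B)$, $(b,B)$, and $(\bot,D)$ have an upper bound among $(\top,B)$, $(a,D)$, and $(b,D)$. An upper bound $(x,D')$ of all three would satisfy $\top=x\in D'\subseteq D$, which is impossible.

\emph{Item 4.} Let $C=\{\bot,a_1,a_2,b_1,b_2,\top\}$, with the order generated by $\bot<a_i<b_j<\top$ for all $i,j$, and let $A=C^c$. The poset $C$ is a cpo but not a lattice, so $A$ is adequate but not strongly adequate. Being finite with a least element, $A$ is a cpo, and so it is in $\Stab$.

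Let $(p,q)$ be any splitting of $A$, and let $t$ be $(\top,\top)$ or $(\bot,\bot)$. Then $t$ is maximal, and $\down t$ is isomorphic to $C$, since $C\cong\op C$. The splitting gives $\down t\cong\down(t\wedge p)\times\down(t\wedge q)$. If neither factor were a singleton, they would be bounded posets with two and three elements. They would then be chains, and $C$ would be a lattice. So $t\wedge q=0$ or $t\wedge p=0$. The embedding gives $t\leq p$ or $t\leq q$, and by maximality $t\in\{p,q\}$. Hence $\{p,q\}=\{(\top,\top),(\bot,\bot)\}$, and $A_{p,q}$ is the interval space of $C$ or of $\op C$. Neither is strongly adequate.
\end{proof}

\section{An Approximation System}\label{sec:system}

In this section, we connect the fixpoints on strongly adequate spaces with the objects that they approximate. We use the exact elements and projections of \citet{PKDB24}.

Types are generated from base types by products $\prod_i\tau_i$ and arrows $\sigma\to\tau$. Each base type $b$ has a poset $E_b$ as its semantics. The semantics of a product is the product of the semantics, and $E_{\sigma\to\tau}$ consists of \emph{all} functions $E_\sigma\to E_\tau$, ordered pointwise. An argument that is not approximated, such as an individual, is handled by a product indexed by its domain.

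For each base type $b$, fix a strongly adequate pair space $A_b$ that is a cpo. Fix also order embeddings $s\mapsto s_*$ and $s\mapsto s^*$ of $E_b$ into its lower and upper bounds, with $s_*\lhd s^*$. The \emph{exact} elements of $A_b$ are the pairs $(s_*,s^*)$, with \emph{projection} $\pr(s_*,s^*)=s$. Following \citet{PKDB24}, we assume one of two conditions:
\begin{description}
\item[(M)] for every base type $b$, the exact elements are maximal in $A_b$;
\item[(C)] for every base type $b$, the poset $A_b$ is a complete lattice.
\end{description}
Square bilattices satisfy (C). Interval spaces of complete lattices satisfy (M). So does the down-set space of any cpo, with $s_*=s$ and $s^*=\down s$.

Set $A_{\prod_i\tau_i}=\prod_iA_{\tau_i}$ and $A_{\sigma\to\tau}=A_\tau^{A_\sigma}$. By Theorem~\ref{thm:higher}, all these spaces are strongly adequate cpos. They lie in $\LUmax$ if the base spaces are bounded. At product types, exactness and $\pr$ are defined componentwise. A map $\varphi\in A_{\sigma\to\tau}$ is exact if it preserves exactness, and then its projection is given by
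\[
\pr(\varphi)(\pr(e))=\pr(\varphi(e))\qquad\text{for all exact }e\in A_\sigma .
\]
Lemma~\ref{lem:exact} below confirms that this is well-defined. An immediate induction shows that under (M) the exact elements of each type form an up-set, and that under (C) each $A_\tau$ is a complete lattice.

\begin{theorem}\label{thm:exact}
Under the assumptions above, the following hold at every type $\tau$.
\begin{enumerate}
\item Every operator $O$ on $E_\tau$ is the projection of an exact approximator on $A_\tau$, and every approximator on $A_\tau$ has a Kripke-Kleene and a well-founded fixpoint.
\item If $f$ is an exact approximator with projection $O$, and $e$ is an exact stable fixpoint of $f$, then $\pr(e)$ is a fixpoint of $O$ and a minimal prefixpoint of $O$.
\end{enumerate}
\end{theorem}

Item 2 is classical at first order \citep{DMT00}, and \citet{B24} prove minimality for their semantics, in which predicates take two-valued arguments. Here, one object may have many exact representatives, which differ on non-exact arguments. We therefore compare bounds directly with the objects that they approximate.

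For $s\in E_\tau$, a lower bound $x$, and an upper bound $y$ of $A_\tau$, we define $x\sqsubseteq s$ and $s\sqsubseteq y$ by induction on $\tau$. At base types, they mean $x\leq s_*$ and $s^*\leq y$. At product types, they are taken componentwise. At an arrow type, $l\sqsubseteq g$ means that $l(e)\sqsubseteq g(\pr(e))$ for all exact $e$, and $g\sqsubseteq u$ means that $g(\pr(e))\sqsubseteq u(e)$ for all exact $e$. Put
\[
D_s=\{(x,y)\in A_\tau\mid x\sqsubseteq s\sqsubseteq y\}.
\]

\begin{lemma}\label{lem:exact}
At every type $\tau$, the projection is well-defined, and the following hold for all $s\in E_\tau$.
\begin{enumerate}
\item[(a)] The set $\{x\mid x\sqsubseteq s\}$ is a down-set that contains $\bot$ and is closed under lubs of chains. The set $\{y\mid s\sqsubseteq y\}$ is an up-set that contains $\top$.
\item[(b)] If $e=(x,y)$ is exact, then $x\sqsubseteq s$ if and only if $\pr(e)\leq s$, and $s\sqsubseteq y$ if and only if $s\leq\pr(e)$.
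\item[(c)] There is a monotone map $r_s\colon D_s\to A_\tau$ such that each $r_s(a)$ is exact, has projection $s$, and satisfies $a\leqp r_s(a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first note two consequences of (a)--(c) at a given type. Since $0\in D_s$, the projection is surjective. Moreover, $D_s$ is a down-set whose exact elements are precisely those with projection $s$. So comparable exact elements have the same projection.

We now argue by induction on types. At base types, (a) and (b) are immediate, and $r_s$ is the constant map with value $(s_*,s^*)$. At product types, everything holds componentwise. Consider $\sigma\to\tau$.

Let $\varphi$ be exact, and let $e\in A_\sigma$ be exact with projection $s$. Both $e$ and $r_s(0)$ lie below $r_s(e)$. Hence $\varphi(e)$, $\varphi(r_s(e))$, and $\varphi(r_s(0))$ have the same projection, which thus depends only on $s$. Together with surjectivity at $\sigma$, this shows that $\pr(\varphi)$ is a well-defined total function. Item (a) holds pointwise. Item (b) follows from (b) at $\tau$ and surjectivity at $\sigma$.

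For (c), let $g\in E_{\sigma\to\tau}$ and $\varphi\in D_g$. For exact $e$, we have $\varphi(e)\in D_{g(\pr(e))}$, and we put
\[
\psi(e)=r_{g(\pr(e))}(\varphi(e)).
\]
Then $\varphi(e)\leqp\psi(e)$. Also, $\psi$ is monotone on exact elements, because comparable ones have the same projection. We extend $\psi$ to all of $A_\sigma$.

Under (M), put $\psi(a)=\varphi(a)$ for non-exact $a$. This is monotone, since the exact elements form an up-set. Under (C), put
\[
\psi(a)=\bigsqcap\{\psi(e)\mid e\text{ exact},\ a\leqp e\}.
\]
This is monotone and agrees with the earlier definition on exact elements. It lies above $\varphi(a)$, since $\varphi(a)\leqp\varphi(e)\leqp\psi(e)$ for every exact $e$ above $a$.

In both cases, $\psi$ is exact, has projection $g$, lies above $\varphi$, and depends monotonically on $\varphi$. Set $r_g(\varphi)=\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
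Item 1 follows from the surjectivity of $\pr$ at $\tau\to\tau$, Proposition~\ref{prop:mark}, and Theorem~\ref{thm:first}.

For Item 2, we have $O(\pr(e))=\pr(f(e))=\pr(e)$. Write $e=(x,y)$, and let $s\leq\pr(e)$ satisfy $O(s)\leq s$. By Lemma~\ref{lem:exact}, $s\sqsubseteq y$, and $Y=\{z\leq x\mid z\sqsubseteq s\}$ is a cpo. For $z\in Y$, the pair $(z,y)$ lies in $D_s$. Put $e'=r_s(z,y)$. Then $f(e')$ is exact with projection $O(s)\leq s$, so
\[
f_1(z,y)\leq f_1(e')\sqsubseteq s\qquad\text{and}\qquad f_1(z,y)\leq f_1(x,y)=x .
\]
Thus $f_1(\cdot,y)$ maps $Y$ into itself and has a fixpoint there. By stability, this fixpoint is $x$. So $x\sqsubseteq s$, which gives $\pr(e)\leq s$.
\end{proof}

Our last example shows that, for intervals, the failure at higher orders does not go away if one admits only exact approximators. It already occurs for an approximator of a constant operator.

\begin{example}
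Let $C$ be a bounded cpo with a subset $K$ that has no lub. Then $K\neq\emptyset$, so there is a function $g\colon C\to C$ with image $K$. Let $A=C^c$, with the pairs $(s,s)$ as exact elements. Define $e=(e_1,e_2)\in A^A$ by $e(s,s)=(g(s),g(s))$, and $e(a)=0$ for non-exact $a$. Let $f(\varphi)=\varphi$ if $e\leq\varphi$, and $f(\varphi)=e$ otherwise. Then $f$ is an approximator on $A^A$, and all its values are exact with projection $g$.

Suppose that $(l,u)$ is a stable fixpoint of $f$. It lies above $e$, and so does $(e_1,u)$. The latter is therefore a fixpoint too, and stability gives $l=e_1$. For an upper bound $y$ of $K$, let $u_y$ agree with $e_2$ on exact elements and have value $y$ elsewhere. Then $(e_1,u_y)$ is an element of $A^A$ above $e$, hence a fixpoint, so $u(0)\leq u_y(0)=y$. On the other hand, $g(s)\leq u(s,s)\leq u(0)$ for all $s$. Hence $u(0)$ is a lub of $K$, a contradiction. So $f$ has no stable fixpoint.
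\end{example}

\section{Conclusion}\label{sec:conclusion}

For spaces of compatible pairs, we have replaced the sufficient conditions of first-order and higher-order AFT by conditions that are also necessary. First-order AFT needs exactly that all sections $L_y$ and $U_x$ be cpos. Higher-order AFT needs one thing more: a least upper bound in $U$ for each set of lower bounds. In the bounded case, the two Cartesian closed categories of \citet{PKDB24} are proper subcategories of a largest one, $\LUmax$. Pairs that describe flowers can now be used at every type, with exact stable fixpoints that represent minimal fixpoints.

Our necessity results concern pair spaces and the stable fixpoints of Definition~\ref{def:stable}. They do not classify spaces in which some compatible pairs are omitted or identified, as the recomposition maps of \citet{VBD25} allow. Finding the corresponding conditions for such spaces, and for non-deterministic approximators, is left open.

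\end{document}
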